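# Sharp Regret Bounds for Monte Carlo Sequential Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo sequential updating chooses each control setting by minimizing the average loss over $m$ posterior simulations. We show that over many periods a large $m$ can be harmful, and we find its price. The model is a normal regression with one controllable input and a normal prior for the slope.

Suppose first that the variance is known, the loss is strongly convex with a Lipschitz derivative, and a standardized target $\kappa$ lies in $(0,\kappa^*)$, where $\kappa^*\approx1.556$. The Bayes regret over $T$ periods then has exact order $T/m+\min(T,m^{\alpha/2})$, where $\alpha\in(0,1)$ solves $E|1+\kappa Z|^\alpha=1$ for standard normal $Z$. The best fixed $m$ therefore gives regret of order $T^{\alpha/(2+\alpha)}$, although order $\log T$ is attainable. With nondecreasing sample sizes $m_t$, the slope is learned almost surely if and only if $\sum m_t^{-\alpha/2}=\infty$. Under quadratic loss, $m_t\asymp t^\gamma$ with $1<\gamma<2/\alpha$ stays within an additive constant of dynamic programming.

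For unknown variance we use quadratic loss, a conjugate prior with at least ten degrees of freedom, and a stationary Gibbs sampler. The best fixed $m$ then gives regret $T^{1/3+o(1)}$ for every nonzero target.

## 1 Introduction

In a control problem with unknown parameters, each input affects both the present loss and what is learned for later periods. Dynamic programming weighs both effects but can seldom be computed. Sequential updating considers only the first, and minimizes the predictive expected loss (p. e. l.) of the next response. Chen, Geisser and Geyer (1993) made this rule widely computable by replacing the p. e. l. with an average over $m$ draws from a Markov chain. They proved that the Monte Carlo minimizer converges to the exact one as $m\to\infty$, and suggested that dynamic programming may gain little over sequential updating. Their limit theorems concern a single period. We ask how far they extend to the loss accumulated over $T$ periods.

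We take the member of their regression family that has one input and no lagged responses,
$$y_t=\beta x_t+\epsilon_t,\qquad t=1,2,\ldots \tag{1.1}$$
The errors are i.i.d. $N(0,\sigma^2)$, and the prior for $\beta$ given $\sigma$ is $N(b_0,\sigma^2/A_0)$. The variance is known except in Section 3.3. The target is absorbed into the loss function $L$. In period $t$ the controller makes $m_t$ fresh draws $(\beta^{(j)},\epsilon^{(j)})$ from the posterior distribution of $(\beta,\epsilon_t)$ and sets
$$x_t=\arg\min_x\frac1{m_t}\sum_{j=1}^{m_t}L(\beta^{(j)}x+\epsilon^{(j)}). \tag{1.2}$$
The $m_t$ are nonrandom and at least 16, which ensures the moments we need. The *Bayes regret* $R_T$ is $E\sum_{t\le T}L(y_t)$ minus the corresponding expected loss of a controller who knows the parameters. We call learning *complete* if $\sum x_t^2=\infty$ almost surely, so that the posterior for $\beta$ collapses.

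Monte Carlo error enters the regret in two ways. It moves the input off its best value, at a cost of order $1/m$ per period. It can also restart learning. When the posterior mean of $\beta$ is near zero, the exact rule chooses an input near zero and learns almost nothing. This state is called *turn-off*. Its duration can grow as the simulation becomes more accurate, and we determine the rate.

Turn-off of the exact rule is classical (Åström and Wittenmark, 1971; Hughes and Jacobs, 1974), and we claim no novelty for it or for the logarithmic criterion that signals it. Incomplete learning under related rules was shown by Lai and Robbins (1982), by Harrison, Keskin and Zeevi (2012), and for general smooth rules in a regression with intercept by Kaji, Kandori and Yamamoto (2026). Exploration by posterior sampling goes back to Thompson (1933). Phan, Abbasi-Yadkori and Domke (2019) showed that inaccurate inference can give it linear regret, whereas here the harm comes from accuracy. The benchmark $\sigma^2\log T$ is familiar from Lai (1986).

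The exponent $\alpha$ is that of Kesten (1973), and Rhee, Ryu and Seo (2025) showed that it governs exit times of affine recursions with i.i.d. coefficients. Our recursion is nonlinear, and its noise depends on the state and on time, so we prove the estimates directly. To our knowledge, neither the regret rates for (1.2) nor the criterion on $m_t$ has been obtained before.

In Section 2 we bound the duration of turn-off for a general class of randomized rules. In Section 3 we apply the bounds to strongly convex losses, to the comparison with dynamic programming, and to the Gibbs sampler. Section 4 gives numerical values of the exponents.

## 2 Monte Carlo Error and the Duration of Turn-Off

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the prior and the loss. Unless stated otherwise, they do not depend on $t$, $T$, the current state or the sample sizes. We write $\asymp$ for equality up to such factors.

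Let $\mathcal F_t$ be generated by $\sigma$ and everything observed or simulated through period $t$. Under any policy, $\beta$ given $\mathcal F_t$ is $N(b_t,\sigma^2/A_t)$, where
$$A_t=A_{t-1}+x_t^2,\qquad b_t=b_{t-1}+x_t(y_t-b_{t-1}x_t)/A_t.$$
Define $\delta_t=m_t^{-1/2}$ and
$$z_t=\frac{b_t\sqrt{A_t}}{\sigma},\qquad D_t=1+z_t^2,\qquad u_t=\frac{x_t}{\sqrt{A_{t-1}}},\qquad Z_t=\frac{y_t-b_{t-1}x_t}{\sigma\sqrt{1+u_t^2}}.$$
Then $Z_t$ is standard normal and independent of $\mathcal F_{t-1}$ and the simulations of period $t$.

When discussing one period we write $z,D,u,Z,\delta,z'$ for $z_{t-1},D_{t-1},u_t,Z_t,\delta_t,z_t$, and we condition on $\mathcal F_{t-1}$. The updating equations become
$$z'=z\sqrt{1+u^2}+uZ. \tag{2.1}$$
Put $F(z)=e^{-z^2/4}$. Direct integration gives
$$E(1+z'^2\mid u)=D(1+u^2),\qquad E\{F(z')\mid u\}=\frac{F(z)}{\sqrt{1+u^2/2}}\exp\Big(-\frac{z^2u^2}{8+4u^2}\Big). \tag{2.2}$$
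Thus $F(z_t)$ is a supermartingale, and $|z_t|$ converges almost surely in $[0,\infty]$. Also $\sigma^2D_t/A_t=E(\beta^2\mid\mathcal F_t)$ has a finite positive limit. Hence learning is complete if and only if $|z_t|\to\infty$ almost surely.

Turn-off can be entered in one step. If $|z|\le K$, $Eu^2\le K$ and $P(|u|\ge|z|/K)\ge1/K$, then
$$P(|z'|\le\eta)\ge c(K,\eta)>0\quad\text{for every }\eta>0. \tag{2.3}$$
Indeed, by Chebyshev's inequality, $|z|/K\le|u|\le\sqrt2K$ with probability at least $1/(2K)$. For such $u$ we have $z'=u(Z+\mu)$ with $\mu$ bounded in terms of $K$.

Our first result uses the standard device of embedding the posterior in a diffusion (Chernoff, 1972).

**Lemma 1.** *Let $k\in(0,1]$ be a function of $\sigma$, and let $I_t\in\mathcal F_{t-1}$. Suppose that on $I_t$*
$$P\{u^2\ge c_0k(|z|+\delta)^2/D^2\}\ge c_0.$$
*Then the following hold conditionally on $\sigma$, with constants depending only on $c_0$ and $K$.*

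1. $\sum_{t\le T}E(1_{I_t}z_{t-1}^2/D_{t-1}^2)\le Ck^{-1}E\log D_T$.
2. $\sum_{t\ge1}E(1_{I_t}z_{t-1}^2/D_{t-1}^3)\le C/k$.
3. *If $m_t$ is nondecreasing, then for each $K$,* $\sum_{t\ge1}\delta_tP(I_t,\ |z_{t-1}|\le K)\le C/k$.

*Proof.* Let $X$ be the diffusion started at $z$ with generator $\mathcal AG=(G''+zG')/2$. Then $X_s$ is $N(e^{s/2}z,e^s-1)$, so given $u$ the variable $z'$ has the law of $X_\tau$ with $\tau=\log(1+u^2)$. On $I_t$, with probability at least $c_0$,
$$\tau\ge\tau_0=ck(|z|+\delta)^2/D^2,$$
where $c$ is small enough that $\tau_0\le1$. If $\mathcal AG\ge0$, Dynkin's formula shows that $EG(z')-G(z)$ is always nonnegative, and that on $I_t$ it is at least $c_0\int_0^{\tau_0}E\mathcal AG(X_s)\,ds$. We sum this inequality over $t$ for three choices of $G$.

For part 1 take $G=\log D$. Then $\mathcal AG=(1+z^4)/D^2\ge1/2$.

For part 2 take the bounded function $G=-1/D-F$. Then
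$$\mathcal AG=(z^2-1)^2/D^3+(z^2+2)F/8\ge c/D,$$
and Jensen's inequality gives $E(1+X_s^2)^{-1}\ge e^{-s}/D$.

For part 3 take
$$G_\delta(z)=2\int_0^{|z|}e^{-s^2/2}\frac{s}{\delta+s}\,ds,\qquad \mathcal AG_\delta=\frac{\delta e^{-z^2/2}}{(\delta+|z|)^2}.$$
For $s\le\tau_0$ we have $EX_s^2\le C(|z|+\delta)^2$. If $|z|\le K$, Chebyshev's inequality therefore gives $E\mathcal AG_\delta(X_s)\ge c\delta/(|z|+\delta)^2$, so the expected increment on $I_t$ is at least $ck\delta$. The sum telescopes because $0\le G_\delta\le\sqrt{2\pi}$ and $G_\delta$ increases as $\delta$ decreases. ∎

For the rest of this section $\sigma$ is known. We consider any rule that satisfies the following two conditions for some $\kappa>0$.

**(A)** There is a function $u^*(z)$ with $u^*=\kappa z+O(|z|^3)$ and $|u^*|\le C|z|/D$ such that $E(u-u^*)^2\le C\delta^2/D$.

**(B)** $P\{|u|\ge c(|z|+\delta)/D\}\ge c$.

Under (B), Lemma 1 applies with $k=1$ and $I_t$ the whole space. Under (A), equation (2.2) gives
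$$ED_t\le C(t+1). \tag{2.4}$$

Near zero, (2.1) is approximately $z'=(1+\kappa Z)z$ plus noise of size $\delta$. We therefore define
$$h_p(w)=E|1+wZ|^p,\qquad\lambda(w)=E\log|1+wZ|.$$
Write $\mu=1/w>0$, so that $\lambda=E\log|\mu+Z|-\log\mu$. The derivative of the first term in $\mu$ is the Dawson-type integral $d(\mu)=e^{-\mu^2/2}\int_0^\mu e^{s^2/2}ds$, which satisfies $d'=1-\mu d$. Hence $\partial\lambda/\partial\mu=-d'(\mu)/\mu$.

Now $d$ vanishes at $0$ and $\infty$, and $d''=-d<0$ wherever $d'=0$, so $d'$ changes sign exactly once. As $\mu$ grows, $\lambda$ thus decreases from $+\infty$ and then increases to $0$. It follows that $\lambda$ is continuous and bounded below, and has a single positive zero $w=\kappa^*$. It is negative on $(0,\kappa^*)$ and positive beyond. Numerically $\kappa^*\approx1.556$.

Let $\kappa<\kappa^*$. The function $p\mapsto h_p(\kappa)$ is strictly convex, equals $1$ at $p=0$ with slope $\lambda(\kappa)<0$, and exceeds $1$ at $p=1$. So there is a unique $\alpha\in(0,1)$ with
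$$E|1+\kappa Z|^\alpha=1, \tag{2.5}$$
and $h_p(\kappa)<1$ for $0<p<\alpha$. Put $S_t=\sum_{i\le t}m_i^{-\alpha/2}$.

We need four one-period estimates, which hold for every $\kappa>0$. By (2.2) and (B),
$$EF(z')\le F(z)\{1-c(z^2+\delta^2)/D\}. \tag{2.6}$$
For $|z|\le1$ and each $K$, conditions (A) and (B) give
$$Ez'^2\le C(z^2+\delta^2),\qquad P(|z'|\ge K\delta)\ge c_K>0, \tag{2.7}$$
the latter because $z'$ given $u$ is normal with standard deviation $|u|$. Finally, for $0<p<1$ and $|z|\le1$,
$$E|z'|^p=h_p(\kappa)|z|^p+O(\delta^p+|z|^{2+p}). \tag{2.8}$$
To prove (2.8), let $z^*$ be the value of (2.1) with $u^*$ in place of $u$. Since $|z'-z^*|\le|u-u^*|(|z|+|Z|)$ and $|x|^p$ is subadditive,
$$\big|E|z'|^p-E|z^*|^p\big|\le C(E|u-u^*|)^p. \tag{2.9}$$
Also $z^*=z(a_1+a_2Z)$ with $(a_1,a_2)=(1,\kappa)+O(z^2)$, and $E|a_1+a_2Z|^p$ is smooth near $(1,\kappa)$.

**Theorem 1.** *Suppose that (A) and (B) hold with $0<\kappa<\kappa^*$. Fix $\eta>0$. Then for all $t\ge1$*
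$$P(|z_t|\le\eta)\ge ce^{-CS_t}.$$
*If $m_t$ is nondecreasing, then also*
$$P(|z_t|\le\eta)\le Ce^{-cS_t},$$
*and learning is complete if and only if $\sum m_t^{-\alpha/2}=\infty$.*

*Proof.* For the lower bound we may assume that $\eta$ is small. Let $g(z)=|z|^\alpha+F(z)-1$. This function vanishes only at zero, is positive elsewhere, and tends to infinity with $|z|$. By (2.6) and (2.8), for $|z|\le\eta$,
$$Eg(z')\le g(z)-cz^2+C\delta^\alpha.$$
Choose $\varepsilon>0$ so that $\{g<\varepsilon\}\subset(-\eta,\eta)$, and let $U=(\varepsilon-g)^+$. Wherever $U(z)>0$,
$$EU(z')\ge U(z)+cz^2-C\delta^\alpha.$$
If $U(z)\ge\varepsilon/2$, the right side is at least $(1-C\delta^\alpha)U(z)$. If $0<U(z)<\varepsilon/2$, then $|z|^\alpha>\varepsilon/2$, and the right side is at least $U(z)$ for small $\delta$. Hence there is $\delta_0>0$ such that, for $\delta\le\delta_0$ and all $z$,
$$EU(z')\ge e^{-C\delta^\alpha}U(z).$$
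For $\delta>\delta_0$ the same inequality holds with a larger $C$, since (2.3) gives $EU(z')\ge c$ on $\{U>0\}$. By (2.3) again, $EU(z_1)\ge c$. Therefore $\varepsilon P(|z_t|\le\eta)\ge EU(z_t)\ge ce^{-CS_t}$.

For the upper bound put $p=\alpha/2$ and
$$f_\delta(z)=\big(|z|^\alpha-B\delta^p|z|^p\big)^+.$$
We claim that for a large constant $B$ and all $|z|\le1$,
$$Ef_\delta(z')\ge f_\delta(z)+c\delta^\alpha-Cz^2. \tag{2.10}$$
If $|z|^p\ge B\delta^p$, we drop the positive part and apply (2.8) with exponents $\alpha$ and $p$. This gives
$$Ef_\delta(z')\ge f_\delta(z)+\big[\{1-h_p(\kappa)\}B^2-C(1+B)\big]\delta^\alpha-Cz^2,$$
where $C$ does not depend on $B$. Fix $B$ so that the bracket is positive. If $|z|^p<B\delta^p$, then $f_\delta(z)=0$, while $f_\delta(z')\ge2B^2\delta^\alpha$ on the event $|z'|^p\ge2B\delta^p$. That event has probability at least $c$ by (2.7). This proves (2.10).

Now let $V_\delta(z)=KF(z)-f_\delta(z)1\{|z|\le1\}$ with $K\ge4$, so that $KF/2\le V_\delta\le KF$. We have $f_\delta(z')1\{|z'|>1\}\le z'^2$. So for $|z|\le1$, inequalities (2.6), (2.7) and (2.10) give
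$$EV_\delta(z')\le V_\delta(z)-c\delta^\alpha+(C-cK)(z^2+\delta^2).$$
Fix $K$ so that the last term is negative. For $|z|>1$, inequality (2.6) gives $EV_\delta(z')\le KEF(z')\le(1-c)V_\delta(z)$. Thus for every $z$,
$$EV_\delta(z')\le(1-c\delta^\alpha)V_\delta(z).$$
Since $\delta_{t+1}\le\delta_t$ implies $V_{\delta_{t+1}}\le V_{\delta_t}$, iteration gives $EF(z_t)\le Ce^{-cS_t}$, and the upper bound follows.

The statement on learning follows from the two bounds, because $|z_t|$ converges almost surely. ∎

Above the threshold, the time spent in turn-off does not grow with $m$.

**Theorem 2.** *Suppose that (A) and (B) hold with $\kappa>\kappa^*$, that $b_0\ne0$, and that $m_t=m$. Then $\sum_{t\ge0}P(|z_t|\le1)\le C$, with $C$ independent of $m$.*

*Proof.* For $z\ne0$,
$$E(\log|z'|\mid u)\ge\log|z|+\lambda\Big(\frac{u}{z\sqrt{1+u^2}}\Big).$$
By (A), the argument of $\lambda$ tends to $\kappa$ in probability as $z\to0$ and $\delta/z\to0$. By Fatou's lemma there are $B\ge1$ and $\eta\le1/2$ such that $E\log|z'|\ge\log|z|+\lambda(\kappa)/2$ for $B\delta\le|z|\le\eta$. Shrink $\eta$, using (2.7), so that also $Ez'^2\le\lambda(\kappa)/4$ there. If $B\delta>\eta$, the theorem follows from Lemma 1(3), so assume $B\delta\le\eta$.

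Let $f(z)=\log^+\{1/\max(|z|,B\delta)\}$. For $B\delta\le|z|\le\eta$, the bound $f(z')\le-\log|z'|+z'^2$ gives $Ef(z')\le f(z)-c$. The same holds for $|z|<B\delta$, since $f$ is maximal there and $|z'|\ge2B\delta$ with probability at least $c$.

For $|z|>\eta$ we have $f(z')\le\log^+(1/|z+wZ|)$, where $w=u/\sqrt{1+u^2}\in(-1,1)$. Given $u$, the density of $z+wZ$ on $[-|z|/2,|z|/2]$ is at most $C|z|^{-5}$. Hence
$$Ef(z')\le\log^+(2/|z|)+C|z|^{-5}\le Cz^2/D^3.$$
Summing over $t$ and using Lemma 1(2) gives $c\sum_tP(|z_t|\le\eta)\le\log^+(1/|z_0|)+C$. Lemma 1(2) also bounds the expected time spent in $\eta<|z|\le1$. ∎

## 3 Examples

In each example the standardized draws of $\beta$ have the form $\zeta_j=z+\rho_j\xi_j$, where $\xi_j$ is standard normal and independent of $\rho_j$ and the earlier draws. Let $W=m^{-1}\sum\zeta_j^2$, and let $\|\cdot\|_q$ denote the $L^q$ norm.

**Lemma 2.** *If $m\ge16$ and $E(\rho_j^{-2}\mid\text{earlier draws})\le2$ for all $j$, then $\|1/W\|_4\le C/D$ with $C$ absolute.*

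*Proof.* Given $\rho_j$ and the earlier draws, the mean of $|\zeta_j|^{-1/2}$ is at most
$$C(z^2+\rho_j^2)^{-1/4}\le CD^{-1/4}(1+\rho_j^{-2})^{1/4}.$$
Given only the earlier draws, it is therefore at most $CD^{-1/4}$. By Jensen's inequality, the conditional mean of $|\zeta_j|^{-8/m}$ is at most $(CD^{-1/4})^{16/m}$. The arithmetic-geometric mean inequality gives $W^{-4}\le\prod_j|\zeta_j|^{-8/m}$, and we integrate the factors one at a time. ∎

We shall always have $EW=D$. The Paley-Zygmund and Markov inequalities then show that for any variable $X$,
$$\|X\|_4\le C\|X\|_2\quad\text{implies}\quad P\{|X|/W\ge c\|X\|_2/D\}\ge c. \tag{3.1}$$

### 3.1 Strongly Convex Losses

Let $\sigma$ be known and the draws independent. Suppose that $L$ is differentiable and that, for some $0<c_1\le c_2$,
$$c_1(y-\tilde y)\le L'(y)-L'(\tilde y)\le c_2(y-\tilde y),\qquad y\ge\tilde y. \tag{3.2}$$
This covers the quadratic and asymmetric quadratic losses of Chen, Geisser and Geyer. Let $\ell(\mu)=EL(\mu+\epsilon_1)$, and assume that its minimizer $\mu_0$ is nonzero. Define the *standardized target*
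$$\kappa=\frac{|\ell'(0)|}{\sigma\ell''(0)}.$$
For $L(y)=(y-a)^2$ this is $|a|/\sigma$.

**Theorem 3.** *Under these assumptions, rule (1.2) satisfies (A) and (B), and the following hold.*

1. *If $\kappa<\kappa^*$ and $m_t$ is nondecreasing, then learning is complete if and only if $\sum m_t^{-\alpha/2}=\infty$, and*
$$c\sum_{t\le T}\Big(\frac1t+\frac1{m_t}+e^{-CS_t}\Big)\le R_T\le C\sum_{t\le T}\Big(\frac1t+\frac1{m_t}+e^{-cS_t}\Big).$$
2. *If $\kappa<\kappa^*$ and $m_t=m$, then*
$$R_T\asymp\frac Tm+\min(T,m^{\alpha/2}).$$
*In particular $\inf_mR_T\asymp T^{\alpha/(2+\alpha)}$, and this order is attained at $m\asymp T^{2/(2+\alpha)}$.*
3. *If $\kappa>\kappa^*$, $b_0\ne0$ and $m_t=m$, then $R_T\asymp T/m+\log(T+1)$.*

*Proof.* By rescaling and changing signs, assume that $\sigma=1$ and $\mu_0>0$. The function $\ell$ is smooth, with $c_1\le\ell''\le c_2$ and bounded higher derivatives. In terms of $u$, the p. e. l. and its Monte Carlo approximation are
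$$r(u)=E\ell(\zeta u),\qquad r_m(u)=\frac1m\sum_jL(\zeta_ju+e_j),$$
where $\zeta$ and the $\zeta_j$ are $N(z,1)$, the $e_j$ are $N(0,1)$, and all are independent.

Let $u^*$ minimize $r$. Since $r'(0)=\ell'(0)z$ and $r''\asymp D$, we have $|u^*|\le C|z|/D$. By symmetry and the implicit function theorem, $u^*$ is odd and smooth in $z$, with derivative $\kappa$ at zero. Hence $u^*=\kappa z+O(|z|^3)$. Also $r(u)-\ell(\mu_0)\asymp E(\zeta u-\mu_0)^2$, and the minimum of the right side over $u$ is $\mu_0^2/D$. Therefore
$$r(u)-\ell(\mu_0)\asymp1/D+D(u-u^*)^2. \tag{3.3}$$

Now let $u$ minimize $r_m$. By (3.2), $|u-w|\asymp|r_m'(w)|/W$ for every $w$. Take $w=0$ or $w=u^*$. Then $r_m'(w)$ is an average of i.i.d. terms $\zeta_jL'(\zeta_jw+e_j)$ with mean $r'(w)$ and $L^4$ norm at most $C\sqrt D$. Conditioning on $\zeta_j$ and using (3.2) shows that each term has variance at least $c_1^2D$. Consequently
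$$\|r_m'(w)\|_2\asymp\|r_m'(w)\|_4\asymp|r'(w)|+\delta\sqrt D.$$
For $w=0$, (3.1) gives (B). For $w=u^*$, Lemma 2 with Hölder's inequality gives the upper bound, and (3.1) the lower bound, in
$$E(u-u^*)^2\asymp\delta^2/D.$$
So (A) holds, and by (3.3),
$$R_T\asymp\sum_{t\le T}\{E(1/D_{t-1})+1/m_t\}.$$

Put $N_T=\sum_{t<T}P(|z_t|\le1)$. The sum $\sum_{t<T}E(1/D_t)$ is at least $N_T/2$. It is also at least $c\log(T+1)$, by (2.4) and Jensen's inequality. Since $1/D\le1\{|z|\le1\}+2z^2/D^2$, Lemma 1(1) and (2.4) show that it is at most $N_T+C\log(T+1)$. Hence
$$R_T\asymp\log(T+1)+\sum_{t\le T}1/m_t+N_T.$$
Parts 1 and 3 now follow from Theorems 1 and 2. For part 2, note that $\sum_{t\le T}\exp(-ctm^{-\alpha/2})\asymp\min(T,m^{\alpha/2})$ for any fixed $c$. Moreover $T/m+\min(T,m^{\alpha/2})\ge T^{\alpha/(2+\alpha)}$, which absorbs the logarithm. ∎

For $\kappa<\kappa^*$ and nondecreasing $m_t\asymp t^\gamma$, part 1 gives, for $T\ge2$,
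$$R_T\asymp\begin{cases}T^{1-\gamma},&0<\gamma<1,\\ \log T,&1\le\gamma<2/\alpha,\\ T,&\gamma>2/\alpha.\end{cases}$$
The constants here may depend on the sequence $m_t$.

### 3.2 Comparison With Dynamic Programming

Under quadratic loss, a suitable sequence of sample sizes loses only a constant.

**Theorem 4.** *Let $\sigma$ be known and $L(y)=(y-a)^2$ with $a\ne0$. Every policy has $R_T\ge\sigma^2\log T-C$. If $|a|/\sigma<\kappa^*$ and $m_t\asymp t^\gamma$ is nondecreasing with $1<\gamma<2/\alpha$, then rule (1.2) with independent draws has $R_T\le\sigma^2\log T+C$ for all $T$. The last constant may depend on the sequence $m_t$.*

*Proof.* Take $\sigma=1$ and $a=\kappa>0$. The regret in one period is $E\{(zu-\kappa)^2+u^2\}$, and $\sum_{t\le T}\log(1+u_t^2)=\log(A_T/A_0)$. Hence $R_T\ge E\log(A_T/A_0)$.

For the lower bound we may assume $R_T\le\log T$. Let $\Lambda=\sum_{t\le T}(\beta x_t-\kappa)^2$, so that $E\Lambda=R_T$. The event $\Lambda\le\kappa^2T/4$ has probability at least $1-4\log T/(\kappa^2T)$. On it the triangle inequality gives $\beta^2A_T\ge\kappa^2T/4$. Since always $A_T\ge A_0$,
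$$R_T\ge\Big(1-\frac{4\log T}{\kappa^2T}\Big)\log T-E\log^+\frac{4A_0\beta^2}{\kappa^2}\ge\log T-C.$$

For the upper bound, $u^*=\kappa z/D$ and $zu-\kappa=z(u-u^*)-\kappa/D$. So $E(zu-\kappa)^2\le C(\delta^2+D^{-2})$. The Cauchy-Schwarz inequality gives $u^2\le W^{-1}m^{-1}\sum(\kappa-e_j)^2$, so $Eu^4\le CD^{-2}$ by Lemma 2. Using $u^2\le\log(1+u^2)+u^4/2$, we obtain
$$R_T\le E\log(A_T/A_0)+C\sum_{t\le T}(1/m_t+ED_{t-1}^{-2}).$$
The sum is bounded. Indeed $\sum1/m_t<\infty$, and $D^{-2}\le1\{|z|\le1\}+2z^2/D^3$, to which Theorem 1 and Lemma 1(2) apply. Finally $E(\beta^2A_T)=ED_T$, so Jensen's inequality and (2.4) give
$$E\log(A_T/A_0)\le\log ED_T-E\log(\beta^2A_0)\le\log T+C.\qquad∎$$

### 3.3 Unknown Variance and the Gibbs Sampler

We now use the conjugate prior of Chen, Geisser and Geyer, writing it as $Q_0/\sigma^2\sim\chi^2_{\nu_0}$, and we assume $\nu_0\ge10$. The loss is $(y-a)^2$ with $a\ne0$, and without loss of generality $a>0$. The posterior has the same form, with
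$$\nu_t=\nu_0+t,\qquad Q_t=Q_0+\sigma^2\sum_{i\le t}Z_i^2.$$
In each period the draws come from the Gibbs sampler that alternates between $\sigma^2$ and $\beta$, started from the posterior. Each $\epsilon^{(j)}$ is normal with the current draw of the variance. We also consider the *integrated rule*, which sets $\epsilon^{(j)}=0$ in (1.2). Under quadratic loss this amounts to averaging over the future error exactly.

**Theorem 5.** *Under these assumptions the following hold for every nonzero target.*

1. *If $m_t=m$, then for every $p\in(0,1)$,*
$$c_p\Big\{\frac Tm+\min(T,m^{p/2})\Big\}\le R_T\le C\Big\{\frac Tm+\min(T,\sqrt m)\Big\}.$$
*In particular $\inf_mR_T=T^{1/3+o(1)}$.*
2. *Let $m_t$ be nondecreasing. If $\sum m_t^{-1/2}=\infty$, learning is complete. If $\sum m_t^{-p/2}<\infty$ for some $p\in(0,1)$, learning is not complete and $\liminf R_T/T>0$.*
3. *For the integrated rule with $m_t=m$, and every $p\in(0,1)$,*
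$$c_p\min(T,m^{p/2})\le R_T\le C\{\log(T+1)+\min(T,\sqrt m)\}.$$
*In particular, dynamic programming has regret $O(\log T)$.*

We first describe one period. Let $\hat\sigma^2=Q/(\nu-2)$ be the posterior mean of $\sigma^2$, and define
$$v=\hat\sigma^2/\sigma^2,\quad\kappa=a/\sigma,\quad\hat z=z/\sqrt v,\quad\hat\kappa=\kappa/\sqrt v,\quad\hat D=1+\hat z^2.$$
The exact minimizer is $u^*=\hat\kappa\hat z/\hat D$. Given the data, but not $\sigma$, the regret of a setting $u$ is
$$a^2/\hat D+\hat\sigma^2\hat D(u-u^*)^2. \tag{3.4}$$

**Lemma 3.** *With absolute constants,*
$$\frac{c\delta^2}{\hat D}\le E(u-u^*)^2\le\frac{C\delta^2}{\hat D}+\frac{C\hat\kappa^2\delta^2}{\hat D^2},\qquad P\Big\{|u|\ge\frac{c\hat\kappa(|\hat z|+\delta)}{\hat D}\Big\}\ge c.$$
*For the integrated rule the same holds with both terms in $\delta^2/\hat D$ deleted.*

*Proof.* We drop the hats and use bars for averages over $j$. In units of $\hat\sigma$ the sampler is
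$$\zeta_j=z+\omega_j,\qquad\omega_j=\rho_j\xi_j,\qquad\rho_j^2=(\nu-2+\omega_{j-1}^2)/\chi_j,$$
where the $\chi_j$ are independent $\chi^2_{\nu+1}$ variables. Thus Lemma 2 applies. By stationarity, $\rho_j^2$ has the law of $(\nu-2)/\chi^2_\nu$. Hence $E\rho_j^2=1$, and $E\rho_j^8\le C$ because $\nu\ge10$.

Both $\omega_j$ and $(\omega_j^2-1)-(\omega_{j-1}^2-1)/(\nu-1)$ are martingale differences that are bounded in $L^4$. With $M=m^{-1}\sum\omega_j^2$, Burkholder's inequality therefore gives
$$\|\bar\omega\|_2=\delta,\qquad\|\bar\omega\|_4+\|M-1\|_4\le C\delta.$$

The Monte Carlo minimizer is $u=\sum\zeta_j(\kappa-\rho_je_j)/\sum\zeta_j^2$, with independent standard normal $e_j$. Given the parameter draws, it is normal with mean $\kappa\bar\zeta/W$ and variance $\delta^2Y/W^2$, where $Y=m^{-1}\sum\zeta_j^2\rho_j^2$. For the integrated rule it equals this mean. We have
$$\frac{\kappa\bar\zeta}W-u^*=\frac{\kappa\{(1-z^2)\bar\omega-z(M-1)\}}{DW},$$
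which has $L^2$ norm at most $C\kappa\delta/D$ by Lemma 2.

Next, $EY\ge D$ and $\|Y\|_2\le CD$. Lemma 2 gives $E(Y/W^2)\le C/D$, and (3.1) with $X=\sqrt Y$ gives $E(Y/W^2)\ge c/D$. This proves the moment bounds. The probability bound follows from (3.1) with $X=\bar\zeta$, since $u$ is conditionally symmetric about $\kappa\bar\zeta/W$. ∎

*Proof of Theorem 5.* Since $E\hat\sigma^2=E\sigma^2$, equation (3.4) and Lemma 3 give
$$R_T\asymp\sum_{t\le T}\{E(1/\hat D_{t-1})+1/m_t\}, \tag{3.5}$$
where the term $1/m_t$ is absent for the integrated rule. In particular $c\le R_T\le CT$. It follows that
$$E(\sigma^2D_t)=E(\beta^2A_t)\le A_0E\beta^2+2ta^2+2R_t\le C(t+1). \tag{3.6}$$

*Upper bounds.* Let $I_t=\{1/2\le v_{t-1}\le2\}$. Since $Q_t/\sigma^2$ is $\chi^2_{\nu_t}$, we have $\sum_tP(I_t^c)\le C$. On $I_t$ we have $\hat D\asymp D$, and by Lemma 3 the hypothesis of Lemma 1 holds with $k=\min(\kappa^2,1)$ and an absolute $c_0$. Note that $1/k\le1+\sigma^2/a^2$ is square integrable.

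For fixed $m$, parts 1 and 3 of Lemma 1 give
$$\sum_{t\le T}E(1/\hat D_{t-1})\le C+C\sqrt m\,E(1/k)+C\|1/k\|_2\|\log D_T\|_2.$$
Now $\log D_T\le\log(e+\sigma^2D_T)+\log^+\sigma^{-2}$, and $\log^2(e+x)$ is concave for $x\ge0$. So (3.6) gives $\|\log D_T\|_2\le C\log(T+1)$. With (3.5) and $R_T\le CT$, this proves the upper bounds in parts 1 and 3. In part 1 the logarithm is absorbed, because $T/m+\min(T,\sqrt m)\ge T^{1/3}$.

For nondecreasing $m_t$, Lemma 1(3) shows that $\sum_t\delta_t1_{I_t}1\{|z_{t-1}|\le K\}<\infty$ almost surely for each $K$. Almost surely $I_t$ holds for all large $t$, and $|z_t|$ converges. If $\sum\delta_t=\infty$, the limit must be infinite, so learning is complete.

*Lower bounds.* Fix $p\in(0,1)$. Taylor expansion on $|wZ|\le1/2$, together with the normal tail bound, gives $h_p(w)\le1-\theta w^2$ for $|w|\le w_0$, with some $\theta,w_0\in(0,1]$. Suppose that $\kappa\le w_0/2$, $v\ge1/2$ and $|z|\le\eta=\sqrt\theta$. Then $u^*=wz$ with $w=\kappa/(v+z^2)\le w_0$, and
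$$E|z^*|^p=|z|^p(1+w^2z^2)^{p/2}h_p\Big(\frac w{\sqrt{1+w^2z^2}}\Big)\le|z|^p\Big(1+\frac{w^2z^2}2\Big)\Big(1-\frac{\theta w^2}2\Big)\le|z|^p.$$
By (2.9) and Lemma 3, in this region
$$E|z'|^p\le|z|^p+C\delta^p. \tag{3.7}$$

The event $J=\{w_0/4\le\kappa\le w_0/2\}$ has positive prior probability. By the law of large numbers and (3.6), there is $n_0$ with the following property. For each $n\ge n_0$ there is $K=K(n)$ such that, whatever the sample sizes, the event
$$\Gamma=J\cap\{Q_{n-1}/\sigma^2\ge3\nu_n/4\}\cap\{|z_{n-1}|+v_{n-1}\le K\}$$
has probability at least $P(J)/2$. On $\Gamma$, both $\kappa$ and $v_{n-1}$ are bounded away from $0$ and $\infty$, so Lemma 3 verifies the hypotheses of (2.3). Therefore
$$\Gamma'=\Gamma\cap\{|z_n|^p\le\eta^p/8\}$$
has probability at least some $c(n)>0$.

Condition on $\mathcal F_n$ within $\Gamma'$, and stop at the first $t\ge n$ for which $v_t<1/2$ or $|z_t|>\eta$. The first possibility requires
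$$\sum_{n<i\le t}(Z_i^2-1/2)<-\nu_n/4.$$
This random walk has positive drift. After enlarging $n_0$, the probability that it ever falls so low is at most $1/4$. By (3.7) and Markov's inequality for the stopped process, the probability of stopping by time $T$ through the second possibility is at most $1/8+C\eta^{-p}\sum_{n<t\le T}\delta_t^p$. Hence there is $\varepsilon>0$, independent of $n$, such that
$$P(|z_t|\le1\text{ for }n\le t\le T)\ge c(n)/2\quad\text{whenever}\quad\sum_{n<t\le T}m_t^{-p/2}\le\varepsilon. \tag{3.8}$$
This holds for both rules.

Given $\mathcal F_t$, any policy has regret at least $a^2/D_t$ in period $t+1$. For fixed $m$, take $n=n_0$ in (3.8) and use $R_T\ge c$ to obtain $R_T\ge c_p\min(T,m^{p/2})$. With (3.5), this gives the lower bounds in parts 1 and 3. It also gives $\inf_mR_T\ge c_pT^{p/(2+p)}$ in part 1, while $m\asymp T^{2/3}$ attains $O(T^{1/3})$.

Finally, if $\sum m_t^{-p/2}<\infty$, choose $n$ so that the tail of the series is at most $\varepsilon$. Then (3.8) holds for all $T$, which completes part 2. ∎

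## 4 Numerical Illustration

Table 1 gives the exponents of Theorem 3 for several standardized targets. We solved (2.5) using the series for
$$h_p(\kappa)=\frac{(\sqrt2\,\kappa)^p}{\sqrt\pi}\,\Gamma\Big(\frac{p+1}2\Big)\,{}_1F_1\Big(-\frac p2;\frac12;-\frac1{2\kappa^2}\Big).$$

**Table 1.** Exponents for known variance

| $\kappa$ | 0.50 | 0.75 | 1.00 | 1.25 |
|---|---|---|---|---|
| $\alpha$ | 0.93 | 0.72 | 0.47 | 0.24 |
| Best fixed-$m$ regret, $\alpha/(2+\alpha)$ | 0.32 | 0.27 | 0.19 | 0.11 |
| Best fixed $m$, $2/(2+\alpha)$ | 0.68 | 0.73 | 0.81 | 0.89 |
| Critical growth of $m_t$, $2/\alpha$ | 2.1 | 2.8 | 4.2 | 8.4 |

For example, take quadratic loss with the target one standard deviation from zero. The best fixed sample size is of order about $T^{0.81}$ and gives regret of order about $T^{0.19}$. Sample sizes of order $t^2$ come within a constant of dynamic programming. Sample sizes of order $t^5$, although more accurate in each period, give linear regret.

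## 5 Discussion

The convergence of the Monte Carlo minimizer in one period does not extend to a guarantee that more simulation gives better control. Below the threshold $\kappa^*$, every fixed sample size leaves polynomial regret. With unknown variance this happens for every nonzero target, since the prior gives weight to arbitrarily small $\kappa$. Theorems 4 and 5 give two remedies. One can let $m_t$ grow at a suitable polynomial rate, or integrate out the future error and keep $m$ bounded.

Several cases remain open. We have not determined the order of the regret at $\kappa=\kappa^*$, and for unknown variance we have found the exponent $1/3$ but not the subpolynomial factor. The proofs do not cover several inputs, lagged responses, or the linear and zero-one losses. With lagged responses the multiplier $1+\kappa Z$ depends on the past, and it would be of interest to know which exponent then replaces $\alpha$.
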